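# A One-Sum Counter-Example to the Convergence of Partially Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

A partially greedy algorithm selects, at each step, an atom at least as good as the best atom of a fixed complete sub-dictionary. Gribonval proved that such an algorithm can fail to converge in an infinite-dimensional separable Hilbert space, even when the sub-dictionary is an orthonormal basis. We give a simpler proof. Our residuals are finitely supported, are given in closed form, and satisfy $\|R_m\|_2^2=\frac12+\frac1m$. All the required properties follow from one finite sum, with no recursion, asymptotic expansion or infinite product. We also give a short proof for Gribonval's original family of examples.

*Key Words:* greedy algorithms; matching pursuit; redundant dictionary; divergence.

## 1. INTRODUCTION

Let $\mathscr H$ be a real or complex separable Hilbert space. A complete dictionary is a set $\mathscr D$ of unit vectors, called *atoms*, whose span is dense in $\mathscr H$. A greedy algorithm expands a vector $R_1$ by repeatedly removing its component along an atom:

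$$R_{m+1}=R_m-\langle R_m,g_m\rangle g_m,\qquad g_m\in\mathscr D. \tag{1}$$

The expansion converges to $R_1$ exactly when $\|R_m\|_2\to0$. The *weak* greedy algorithm with parameters $t_m\in[0,1]$ requires

$$|\langle R_m,g_m\rangle|\geqslant t_m\sup_{g\in\mathscr D}|\langle R_m,g\rangle|, \tag{2}$$

and $t_m=1$ gives the *pure* greedy algorithm, or Matching Pursuit [8]. Convergence for parameters bounded away from zero goes back to Jones [5]. Temlyakov [10] proved that $\sum t_m/m=\infty$ is sufficient. Livshitz and Temlyakov [7] showed that, for non-increasing parameters, this condition is necessary for convergence in all dictionaries. A criterion for arbitrary parameters was found in [11] and put in closed form by Novikov [9].

Gribonval [4] studied a different relaxation. One fixes a complete sub-dictionary $\mathscr D^*\subset\mathscr D$ and accepts any $g_m\in\mathscr D$ with

$$|\langle R_m,g_m\rangle|\geqslant\sup_{g\in\mathscr D^*}|\langle R_m,g\rangle|. \tag{3}$$

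Every step of this *partially greedy* algorithm gains at least as much as a pure greedy step in $\mathscr D^*$. Nevertheless, the main theorem of [4] says that it may diverge, even if $\mathscr D^*$ is an orthonormal basis. The residuals in [4] are multiples of geometric sequences, with scale factors defined recursively. One asymptotic computation gives (3) for large $m$. A second, which expands and sums the logarithms of the successive scaling ratios, keeps the norms away from zero. We know of no other published proof of this theorem.

The mechanism is to project a vector onto a slowly turning line, so that it travels far while losing little norm. This idea is well known from other divergence results. It appears as successive small rotations in [6, 7], as a walk on a spherical cap in [3], and as motion along a Gaussian curve in [1, 2]. Those works do not address condition (3). Adapting their constructions would involve matching the angles to the size of the coordinates and estimating the accumulated loss of norm.

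Our contribution is a choice of residuals for which none of this has to be estimated. They are tents, linear in a block index, and their inner products are computed exactly from a binomial coefficient and a reflection. Condition (3) holds from the first step on.

Section 2 restates the problem in terms of sequences. Section 3 gives the example and its complete verification. Section 4, which is not needed for the main theorem, records further properties and treats the original family of [4].

## 2. GREEDY SEQUENCES

The statement formulated and disproved in [4] is the following.

*Conjecture* 2.1. If $\mathscr D^*\subset\mathscr D$ are complete dictionaries and (1) and (3) hold for every $m\geqslant1$, then $\|R_m\|_2\to0$.

Fix an orthonormal basis $\mathscr B$ and put $\|x\|_\infty=\sup_{e\in\mathscr B}|\langle x,e\rangle|$. As in [4], we consider the two conditions

$$\langle R_m,R_{m+1}\rangle=\|R_{m+1}\|_2^2, \tag{4}$$

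$$\|R_m\|_2^2-\|R_{m+1}\|_2^2\geqslant\|R_m\|_\infty^2. \tag{5}$$

Conjecture 2.2 of [4] is the special case asserting that $\|R_m\|_2\to0$ whenever (4) and (5) hold for all large $m$. The passage from sequences back to algorithms is also taken from [4]. We include its proof.

LEMMA 2.2. *Let $\{R_m\}_{m\geqslant1}$ be non-zero vectors satisfying* (4) *and* (5) *for all $m$. Then* (1) *and* (3) *hold with*

$$g_m=\frac{R_m-R_{m+1}}{\|R_m-R_{m+1}\|_2},\qquad \mathscr D^*=\mathscr B,\qquad \mathscr D=\mathscr B\cup\{g_m:m\geqslant1\}.$$

*Proof.* By (4), $R_m-R_{m+1}$ is orthogonal to $R_{m+1}$. Hence

$$\|R_m-R_{m+1}\|_2^2=\|R_m\|_2^2-\|R_{m+1}\|_2^2\geqslant\|R_m\|_\infty^2>0.$$

So $g_m$ is well defined and $\langle R_m,g_m\rangle=\|R_m-R_{m+1}\|_2\geqslant\|R_m\|_\infty$. The equality gives (1) and the inequality gives (3). ∎

## 3. AN EXPLICIT COUNTER-EXAMPLE

THEOREM 3.1. *Let $\mathscr B$ be any orthonormal basis of an infinite-dimensional separable Hilbert space. There is a sequence $\{R_m\}_{m\geqslant1}$ that satisfies* (4) *and* (5) *for every $m\geqslant1$ and has $\|R_m\|_2^2=\frac12+\frac1m$. Thus both conjectures are false.*

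*Proof.* Split $\mathscr B$ into disjoint blocks of sizes $6,12,18,\dots$, and let $b_k$ be the sum of the $6k$ vectors in the $k$th block. The $b_k$ are orthogonal and $\|b_k\|_2^2=6k$. Define

$$R_m=\frac1{m(m+1)}\sum_{k=1}^m(m+1-k)\,b_k. \tag{6}$$

The largest coordinates are those of the first block, so $\|R_m\|_\infty=1/(m+1)$.

Fix $m$ and consider the weights $w_k=6k(m+1-k)$, $1\leqslant k\leqslant m$. Counting the three-element subsets of $\{0,\dots,m+1\}$ by their middle element $k$ shows that

$$\sum_{k=1}^m w_k=6\binom{m+2}{3}=m(m+1)(m+2).$$

The weights are invariant under $k\mapsto m+1-k$, so the weighted mean of $k$ is $(m+1)/2$. Therefore, for $n\geqslant m$,

$$\langle R_m,R_n\rangle=\frac{\sum_{k=1}^m w_k\,(n+1-k)}{m(m+1)\,n(n+1)}=\frac{(m+2)(2n+1-m)}{2n(n+1)}. \tag{7}$$

Taking $n=m$ and $n=m+1$ gives

$$\|R_m\|_2^2=\frac12+\frac1m,\qquad \langle R_m,R_{m+1}\rangle=\frac12+\frac1{m+1}=\|R_{m+1}\|_2^2.$$

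This proves the norm formula and (4). Finally,

$$\|R_m\|_2^2-\|R_{m+1}\|_2^2=\frac1{m(m+1)}>\frac1{(m+1)^2}=\|R_m\|_\infty^2,$$

which is (5). Lemma 2.2 turns the sequence into a divergent partially greedy algorithm with $\mathscr D^*=\mathscr B$. ∎

## 4. COMMENTS AND CONSEQUENCES

The first three residuals are listed below by their constant value on each block. They vanish on all later blocks.

| | 6 coordinates | 12 coordinates | 18 coordinates | squared norm |
|---|---|---|---|---|
| $R_1$ | $1/2$ | $0$ | $0$ | $3/2$ |
| $R_2$ | $1/3$ | $1/6$ | $0$ | $1$ |
| $R_3$ | $1/4$ | $1/6$ | $1/12$ | $5/6$ |

Blocks of size $ck$, with $c$ a positive integer, would multiply all inner products by $c/6$ and leave $\|R_m\|_\infty$ unchanged. So $6$ is the least value of $c$ for which (5) holds at every step.

Gribonval also showed that his examples have $p$-summable steps for every $p>1$, and that their weakness parameters are comparable to their steps [4, Lemma 4.3 and Proposition 4.1]. Both properties hold for (6), with explicit constants.

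COROLLARY 4.1. *Let $R_m$ be given by* (6), *let $g_m$ and $\mathscr D$ be as in Lemma* 2.2, *and put $t_m=|\langle R_m,g_m\rangle|/\sup_{g\in\mathscr D}|\langle R_m,g\rangle|$. Then*

$$\|R_m-R_{m+1}\|_2=\frac1{\sqrt{m(m+1)}},\qquad \frac{\sqrt{2/3}}{\sqrt{m(m+1)}}\leqslant t_m\leqslant\frac4{\sqrt{m(m+1)}}.$$

*In particular, $\sum\|R_m-R_{m+1}\|_2^p$ and $\sum t_m^p$ are finite for every $p>1$.*

*Proof.* The step length follows from (4) and the norm formula, and it equals $\langle R_m,g_m\rangle$. Using (7) with $n=2m$ and $n=2m+1$,

$$\langle R_m,g_{2m}\rangle=\sqrt{2m(2m+1)}\;\frac{m+2}{4m(2m+1)}\geqslant\frac{m+2}{2(2m+1)}>\frac14.$$

Hence $\frac14\leqslant\sup_{g\in\mathscr D}|\langle R_m,g\rangle|\leqslant\|R_m\|_2\leqslant\sqrt{3/2}$. ∎

As observed in [4], no counter-example has summable steps. Such a sequence would converge in norm, and its limit would be zero because $\|R_m\|_\infty\leqslant\|R_m-R_{m+1}\|_2\to0$.

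Proposition 3.1 of [4] states the divergence result for a particular family of sequences. That formulation also has a short proof, which avoids computing the scale factors. It rests on the classical identity behind the pseudo-hyperbolic distance,

$$(1-rs)^2-(1-r^2)(1-s^2)=(s-r)^2. \tag{8}$$

PROPOSITION 4.2 (Gribonval). *Let $\mathscr B$ be the canonical basis of $\ell^2$. Let $\alpha>2$, $r_m=1-m^{-\alpha}$ and $S_m=(1,r_m,r_m^2,\dots)$. Let $R_1$ be a positive multiple of $S_1$, and let $R_{m+1}$ be the orthogonal projection of $R_m$ onto the line spanned by $S_{m+1}$. Then* (4) *holds for all $m$,* (5) *holds for all large $m$, and $\inf_m\|R_m\|_2>0$.*

*Proof.* Condition (4) holds for any orthogonal projection. Since $\langle S_m,S_n\rangle=1/(1-r_mr_n)>0$, the angle $\theta_m$ between $S_m$ and $S_{m+1}$ is less than $\pi/2$. By (8),

$$\sin\theta_m=\frac{r_{m+1}-r_m}{1-r_mr_{m+1}}=\frac{(m+1)^\alpha-m^\alpha}{(m+1)^\alpha+m^\alpha-1}\sim\frac\alpha{2m}.$$

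Thus $\sum\sin^2\theta_m<\infty$, and $\|R_m\|_2^2=\|R_1\|_2^2\prod_{k<m}(1-\sin^2\theta_k)$ decreases to a positive limit. Moreover,

$$\|R_m\|_2^2-\|R_{m+1}\|_2^2=\|R_m\|_2^2\sin^2\theta_m,\qquad \|R_m\|_\infty^2=(1-r_m^2)\|R_m\|_2^2\leqslant2m^{-\alpha}\|R_m\|_2^2.$$

Because $\alpha>2$, we have $\sin^2\theta_m\geqslant2m^{-\alpha}$ for large $m$, which gives (5). ∎

## 5. CONCLUSION

In the example (6), the energy removed at step $m$ is $1/(m(m+1))$. This exceeds the energy $1/(m+1)^2$ that the best basis vector would remove, so every step is admissible. Yet the removed energies add up to $1$, while the initial energy is $3/2$. The remaining $1/2$ is spread over more and more coordinates and is never removed.

## REFERENCES

1. H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.
2. H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.
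3. P. A. Borodin and E. Kopecká, Convergence of remote projections onto convex sets, arXiv:2312.17574.
4. R. Gribonval, A counter-example to the general convergence of partially greedy algorithms, *J. Approx. Theory* **111** (2001), 128–138.
5. L. K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, *Ann. Statist.* **15** (1987), 880–882.
6. E. Kopecká and A. Paszkiewicz, Strange products of projections, arXiv:1508.05029, 2015.
7. E. D. Livshitz and V. N. Temlyakov, On convergence of weak greedy algorithms, *Tr. Mat. Inst. Steklova* **232** (2001), 236–247.
8. S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* **41** (1993), 3397–3415.
9. M. Novikov, A closed-form convergence criterion for the weak greedy algorithm, arXiv:2606.14467, 2026.
10. V. N. Temlyakov, Weak greedy algorithms, *Adv. Comput. Math.* **12** (2000), 213–227.
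11. V. N. Temlyakov, A criterion for convergence of weak greedy algorithms, *Adv. Comput. Math.* **17** (2002), 269–280.
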